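# ONE CUT PER OBSERVATION: THE SPEED OF SUCCESSIVE BOUNDS FOR CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

In 1986 Gaivoronski proposed to follow an upper bound for a convex stochastic program by adding one cutting plane per observation. He asked when the error of this method vanishes faster than the statistical error, which is of order $s^{-1/2}$ after $s$ observations. The paper answers this question for bounded Lipschitz convex problems in $n$ variables with independent, identically distributed observations.

For $n\ge2$ the expected error, averaged over $S$ steps, has exact order $S^{-\min\{4/(n+3),\,2/(n-1)\}}$ in the worst case over problems and tie-breaking rules. For each tie-breaking rule, the worst case over problems is $o(S^{-1/2})$ if and only if $n\le4$. If old cuts are lowered instead of recomputed, ties are broken lexicographically and a record point is kept, the error becomes $O(s^{-1}\ln^{n+1}s)$ at every step and in every fixed dimension. A similar estimate holds on average for a form of stochastic decomposition.

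## CONTENTS

1. Introduction
2. Problem formulation
3. The speed of the method with recomputed cuts
4. Problems on which this method is slow
5. A method which is fast in every fixed dimension
6. Stochastic decomposition

## 1. INTRODUCTION

Consider the stochastic programming problem

$$\text{minimize }F(x)=\int f(x,\omega)\,dH(\omega)\quad\text{subject to }x\in X\subset\mathbb R^n, \tag{1}$$

where $f$ is convex in $x$ and $H$ is known only through observations $\omega_1,\omega_2,\dots$, which arrive one at a time. From the first $s$ of them Gaivoronski [6] built a convex function $F_s$. Its minimum $f_s^u$ serves as an upper bound for the optimal value, and lies within $O(s^{-1/2})$ of a companion lower bound.

To avoid solving a new problem after each observation, he made a single step of Kelley's method [11] per observation and recomputed an old cut only when it was active. He proved that the error $F_s(x^s)-f_s^u$ of the current point tends to zero with probability 1. His paper ends by asking for conditions under which this error converges faster than the bounds. The same principle of one cut per observation underlies the stochastic decomposition of Higle and Sen [7], [8].

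The published estimates do not settle this question. For a fixed function the usual covering argument gives the rate $s^{-1/n}$, see Lan [12]. An example of Nemirovski [9, Section XV.1.1] shows that the rate does deteriorate with $n$ when ties are broken badly. Liu and Sen [13] obtained rates for regularized stochastic decomposition on quadratic programs. We know of no rate for the method of [6] or for the unregularized method of [8].

The results of this paper are the following.

- On average over the steps, the method of [6] is faster than $s^{-1/2}$ when $n\le4$. It is also faster in any dimension when $F$ has a nondegenerate interior minimum.
- For $n\ge2$ its exact worst-case exponent, over problems and tie-breaking rules, is $\min\{4/(n+3),2/(n-1)\}$. For $n\ge5$ no rule improves this exponent. For $n\ge6$ even the best point found so far can fail to beat $s^{-1/2}$.
- The last failure is caused by recomputing the cuts. With lowered cuts, lexicographic tie-breaking and a record point, $f_s^u$ is enclosed in a computed interval of length $O(s^{-1}\ln^{n+1}s)$, for every sequence of observations.
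- Stochastic decomposition solves one recourse problem per observation. With lexicographic tie-breaking, and with the first-stage cost included in the sampled function, it follows the optimal value of the sample problem with average expected error $O(S^{-1}\ln^{n+2}S)$.

Section 2 defines the bounds and estimates how fast they move. Sections 3 and 4 contain the upper and lower estimates for the original method. Sections 5 and 6 treat the two fast methods.

The constants in our estimates grow rapidly with $n$. The results concern these particular methods; the ellipsoid method, restarted on frozen samples, is another way to follow $f_s^u$. The confidence level of the bounds is not studied here.

## 2. PROBLEM FORMULATION

**Informal statement.** Decide whether one cut per observation keeps the error in computing $f_s^u$ small compared with $s^{-1/2}$.

Two assumptions are made throughout.

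1. The set $X$ is compact and convex, and the set $\Omega$ of values of $\omega$ is compact. The function $f$ is convex in $x$ and continuous in $\omega$, with a measurable subgradient $f_x$. For some $R\ge1$ we have $|x|\le R$, $0\le f\le R$ and $|f_x|\le R$ on $X\times\Omega$.
2. The observations are independent with common distribution $H$.

Fix $0<\alpha<1/2$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $n,R,\alpha$ and may change from line to line.

For $0\le k<s$ the Clopper–Pearson limit $b(s,k)$ is the solution $p$ of $P\{\mathrm{Bin}(s,p)\le k\}=\alpha$. Put $b(s,-1)=0$ and $b(s,s)=1$. The convexity of the upper bound in [6] rests on concavity in $k$, which is not proved there. We therefore use the least concave majorant $\bar b(s,\cdot)$ of $b(s,\cdot)$ on $\{-1,\dots,s\}$. This changes nothing when concavity holds. The weights

$$p_s^i=\bar b(s,s+1-i)-\bar b(s,s-i),\qquad i=1,\dots,s+1,$$

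are nonnegative, nondecreasing in $i$, and sum to 1.

For $y\in X$ let $\omega^1,\dots,\omega^s$ be the observations in increasing order of $f(y,\cdot)$, and let $\omega^{s+1}$ maximize $f(y,\cdot)$ on $\Omega$. Define

$$F_s(y)=\sum_{i=1}^{s+1}p_s^if(y,\omega^i),\qquad f_s^u=\min_XF_s,$$

$$\ell_{s,y}(x)=F_s(y)+\Big\langle\sum_{i=1}^{s+1}p_s^if_x(y,\omega^i),\,x-y\Big\rangle .$$

By the rearrangement inequality, $F_s$ is convex and $\ell_{s,y}\le F_s$ on $X$. We call $\ell_{s,y}$ the *cut at $y$ of date $s$*. Its gradient has norm at most $R$.

For an interval $I$ of integers put $\Delta(I)=\max_{t,t'\in I}\sup_X|F_t-F_{t'}|$. Put also

$$\delta_s=R\max\big\{|\bar b(s+1,k')-\bar b(s,k)|:\ 0\le k\le s,\ k'\in\{k,k+1\}\big\}.$$

**LEMMA 1.** *The following statements hold for $s\ge1$.*

1. *If $z$ is the upper $\alpha$-quantile of the standard normal law, then*
$$\big|\bar b(s,k)-k/s-z\sqrt{k(s-k)/s^3}\big|\le C/s,\qquad 0\le k\le s. \tag{2}$$
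2. *For every sequence of observations, $\sup_X|F_s-F_{s-1}|\le\delta_{s-1}\le C/s$.*
3. *If $I=\{s,\dots,s+k-1\}$ and $k\le s$, then $E\,\Delta(I)^4\le Ck^2/s^4$.*
4. *There are random variables $\Lambda_s$, each of whose moments is bounded uniformly in $s$, such that for all $x,y\in X$*
$$|(F_s-F)(x)-(F_s-F)(y)|\le\Lambda_ss^{-1/2}|x-y|^{1/3}+C/s .$$

PROOF

1\. Let $k<s$, $p=b(s,k)$ and $\sigma^2=sp(1-p)$. We have $|sp-k-z\sigma|\le C$. For large $\sigma$ this follows from the Berry–Esseen theorem, and for bounded $\sigma$ from Chebyshev's inequality. With $\hat\sigma^2=k(s-k)/s$ we obtain $|\hat\sigma^2-\sigma^2|\le|sp-k|\le z\sigma+C$, hence $|\hat\sigma-\sigma|\le C$. This proves (2) for $b$, the case $k=s$ being trivial.

For large $C$ the function $k/s+z\sqrt{k(s-k)/s^3}+C/s$, extended by 0 at $k=-1$, is a concave majorant of $b$. So (2) also holds for $\bar b$.

2\. Let $\rho_s(x,u)$ be the fraction of indices $j\le s$ with $f(x,\omega_j)>u$. Then

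$$F_s(x)=\int_0^{\max_\Omega f(x,\cdot)}\bar b\big(s,s\rho_s(x,u)\big)\,du, \tag{3}$$

which gives the first inequality. Combine (2) with $|\sqrt{a/s}-\sqrt{a'/s}|\le|a-a'|+1/s$. For frequencies $\rho,\rho'$ and $s\le t\le2s$ this yields

$$|\bar b(t,t\rho')-\bar b(s,s\rho)|\le C\big(|\rho'-\rho|+(t-s)s^{-3/2}+1/s\big). \tag{4}$$

Taking $t=s+1$ gives the second inequality.

3\. Regard $\Xi_k(x)=k\big(\rho_k(x,\cdot)-E\rho_k(x,\cdot)\big)$ as an element of $L^2[0,R]$. It is a sum of $k$ independent bounded centered terms. Each term changes in norm by at most $2\sqrt{R|x-y|}$ when $x$ is replaced by $y$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives

$$E\|\Xi_k(x)\|^r\le C_rk^{r/2},\qquad E\|\Xi_k(x)-\Xi_k(y)\|^r\le C_r(k|x-y|)^{r/2}\qquad(r\ge2).$$

By Kolmogorov's continuity theorem, the supremum and the $\frac13$-Hölder constant of $k^{-1/2}\Xi_k$ have all moments bounded uniformly in $k$. Since $\sup_X\|\Xi_k\|$ is a submartingale, Doob's inequality gives $E\max_{j\le k}\sup_X\|\Xi_j\|^4\le Ck^2$. Now insert

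$$\rho_t-\rho_s=\frac{\Xi_t-\Xi_s}{t}-\frac{t-s}{ts}\,\Xi_s$$

in (3) and (4), and use $ks^{-3/2}\le\sqrt k/s$.

4\. By (2) and (3),

$$F_s-F=\frac1s\int_0^R\Xi_s\,du+\frac z{\sqrt s}\int_0^R\sqrt{\rho_s(1-\rho_s)}\,du+O(1/s).$$

The first term is covered by the Hölder estimate in part 3. The second integral is $\frac12$-Hölder in $x$ with constant $R$, because $\int|\rho_s(x,u)-\rho_s(y,u)|\,du\le R|x-y|$. ∎

**Precise statement.** The method of [6] starts from a finite list $Y^0$ of points of $X$. It stores their cuts of date 0 and takes a minimizer $x^1$ of the maximum of these cuts. Step $s$ is as follows.

1. Observe $\omega_s$ and store the cut $\ell_{s,x^s}$.
2. Choose a minimizer over $X$ of the maximum of the stored cuts.
3. If all cuts active at this point have date $s$, call the point $x^{s+1}$. Otherwise replace each active cut $\ell_{t,y}$ by $\ell_{s,y}$ and return to 2.

A *rule* is any measurable way of choosing the minimizers from the history so far. A *problem* includes the choice of $Y^0$. We want to estimate

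$$e_s=F_s(x^s)-f_s^u,\qquad \mathcal E(S)=\frac1S\sum_{s=1}^SE\,e_s .$$

A minimizer of a maximum of affine functions over a convex set also minimizes the maximum of those which are active there. Consequently

$$\ell(x^{s+1})\le f_s^u\quad\text{for every cut }\ell\text{ stored at the end of step }s. \tag{5}$$

## 3. THE SPEED OF THE METHOD WITH RECOMPUTED CUTS

Recomputing a cut changes its gradient, so we need a packing estimate which does not refer to particular gradients. The next lemma is essentially the known bound on the number of disjoint Macbeath regions [1]. We include a short proof. Its passage to a parallel body comes from Dudley [5] and Bronshtein and Ivanov [3]; for adaptive polyhedral approximation see also Kamenev [10].

**LEMMA 2.** *Let $n\ge2$ and let $K$ be a convex body in a ball of radius $D$. Suppose that $K$ contains the balls of radius $\varepsilon$ about $x_1,\dots,x_N$, and that $2x_j-x_k\notin K$ whenever $j<k$. Then $N\le C(n,D)\,\varepsilon^{-(n-1)/2}$.*

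PROOF. The body $K$ has a self-concordant barrier $\Psi$ with parameter $1\le\nu\le C(n)$ [15, Theorem 2.5.1]. For interior points $x,y$ let $r$ be the norm of $y-x$ defined by $\nabla^2\Psi(x)$. By [14, Theorems 4.1.5, 4.1.7 and 4.2.4], $r<1$ implies $2x-y\in K$, and

$$\langle\nabla\Psi(y)-\nabla\Psi(x),y-x\rangle\ge\frac{r^2}{1+r},\qquad\langle\nabla\Psi(x),y-x\rangle\le\nu .$$

Put $g_j=\nabla\Psi(x_j)$ and $A_{jk}=\langle g_j,x_j-x_k\rangle$. For $j\ne k$ we get

$$A_{jk}+A_{kj}\ge\tfrac12,\qquad A_{jk}\ge-\nu,\qquad|g_j|\le\nu/\varepsilon .$$

At most one index has $|g_j|<1/(8D)$. Divide the others into classes $d\le1/|g_j|<(1+\frac1{4\nu})d$, where $d$ runs through a geometric progression between $\varepsilon/\nu$ and $8D$.

Put $u_j=g_j/|g_j|$. At most one of $A_{jk},A_{kj}$ is negative, so within one class

$$\langle u_j-u_k,x_j-x_k\rangle\ge d\big(\tfrac12-\tfrac14\big).$$

Hence the points $w_j=x_j+u_j$ of this class are at least $\sqrt d$ apart. They also satisfy $1-2\nu d\le\operatorname{dist}(w_j,K)\le1$.

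The disjoint open balls of radius $\sqrt d/2$ about these points lie in the set $\{|\operatorname{dist}(\cdot,K)-1|\le C\sqrt d\}$. By Steiner's formula its volume is at most $C\sqrt d$. The class therefore has at most $Cd^{-(n-1)/2}$ members. Summing over $d$ proves the lemma. ∎

Define

$$\theta(n)=\min\Big\{\frac4{n+3},\ \frac2{n-1}\Big\}.$$

For $n=2,3,4,5,6$ its values are $\frac45,\frac23,\frac47,\frac12,\frac25$.

**THEOREM 1.** *Under assumptions 1 and 2 the following statements hold for every rule.*

1. *If $n\ge2$, then $\mathcal E(S)\le CS^{-\theta(n)}$.*
2. *Suppose that $n\ge2$, that $x^*$ is an interior point of $X$, and that for some $a_1,a_2>0$*
$$a_1|x-x^*|^2\le F(x)-F(x^*)\le a_2|x-x^*|^2\qquad(x\in X).$$
*Then $\mathcal E(S)=O(S^{-0.55})$, with a constant which depends on the problem.*

PROOF

1\. Put $q=(n-1)/2$. Let $0<\varepsilon\le R$, and let $I$ be an interval with first element $a$ and $\Delta=\Delta(I)\le\varepsilon/20$. We first show that

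$$\#\{j\in I:\ e_j\ge\varepsilon\}\le C\varepsilon^{-q}. \tag{6}$$

The function

$$\psi(x)=\sup\{\ell_{t,y}(x):\ t\in I,\ y\in X\}-f_a^u$$

is convex and $R$-Lipschitz on $\mathbb R^n$. On $X$ it equals $\max_{t\in I}F_t-f_a^u$.

Consider the indices $j\in I$ with $\varepsilon\le e_j<1.25\varepsilon$. For them $\psi(x^j)\le e_j+2\Delta\le1.35\varepsilon$. Therefore

$$K=\{x:\ \psi(x)\le1.5\varepsilon,\ |x|\le R+1\}$$

contains the ball of radius $0.15\varepsilon/R$ about $x^j$.

Take two such indices $j<k$, and let $\ell$ be the cut at $x^j$ stored at the end of step $k-1$. Its date belongs to $I$, so $\ell(x^j)-f_a^u\ge e_j-2\Delta\ge0.9\varepsilon$. By (5), $\ell(x^k)-f_a^u\le\Delta$. Thus $\psi(2x^j-x^k)\ge1.75\varepsilon$, and Lemma 2 bounds the number of these indices by $C\varepsilon^{-q}$. Summing over the levels $1.25^i\varepsilon$ gives (6).

Now let $S$ be a power of 2. Call a dyadic subinterval $I$ of $\{S,\dots,2S-1\}$ *bad* if $\Delta(I)>\varepsilon/20$, and *good* otherwise. Single indices are good. The maximal good intervals form a partition, and their number exceeds the number of bad intervals by one. By Lemma 1 and Markov's inequality, the expected number of bad intervals is at most

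$$\sum_{k=1,2,4,\dots}\frac Sk\min\Big\{1,\frac{Ck^2}{S^4\varepsilon^4}\Big\}\le\frac C{S\varepsilon^2}. \tag{7}$$

Apply (6) to each maximal good interval and integrate over $\varepsilon$:

$$\sum_{s=S}^{2S-1}E\,e_s\le\int_0^R\min\{S,C\varepsilon^{-q}\}\,d\varepsilon+\int_0^R\min\{S,CS^{-1}\varepsilon^{-q-2}\}\,d\varepsilon .$$

The first integral is at most $CS^{1-1/q}$ if $q>1$, and at most $C\ln(2S)$ otherwise. The second is at most $CS^{1-2/(q+2)}$. The total is at most $CS^{1-\theta(n)}$. Since $\theta(n)<1$, summing over the powers of 2 proves statement 1.

2\. Let $S$ be a large power of 2. By Lemma 1, outside an event of probability $O(1/S)$ we have $\Lambda_s\le S^{0.01}$ for all $S\le s<2S$. Young's inequality then gives, for these $s$ and with $\tau=O(S^{-0.588})$,

$$\tfrac12a_1|x-x^*|^2-\tau\le F_s(x)-f_s^u\le2a_2|x-x^*|^2+\tau .$$

Repeat the proof of (6) for $S^{-0.55}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. The points with $\varepsilon\le e_j<1.25\varepsilon$ lie within $C_1\sqrt\varepsilon$ of $x^*$. The ball $U$ of radius $2C_1\sqrt\varepsilon$ about $x^*$ lies in $X$, and $\psi=O(\varepsilon)$ on $U$.

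By convexity, $K\cap U$ contains a ball of radius of order $\sqrt\varepsilon$ about each of these points. After rescaling by $\varepsilon^{-1/2}$, Lemma 2 bounds their number by a constant. The levels above $\varepsilon_0$ contribute a constant by (6).

So each interval which is good for $\varepsilon=S^{-0.55}$ contains $O(\ln S)$ indices with $e_j\ge S^{-0.55}$. By (7),

$$\sum_{s=S}^{2S-1}E\,e_s\le S^{0.45}+O(S^{0.1}\ln S)+O(1),$$

and statement 2 follows. ∎

A problem with $n=1$ can be placed in $\mathbb R^2$. Hence $\mathcal E(S)=o(S^{-1/2})$ uniformly over all problems with $n\le4$. The exponent in statement 2 has not been optimized.

## 4. PROBLEMS ON WHICH THIS METHOD IS SLOW

The first and third examples below start from Nemirovski's idea of making the method cover a sphere. They use the following consequence of comparing areas. For any $k$ unit vectors $u_i$ in $\mathbb R^d$, $d\ge2$, there is a unit vector $u$ with

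$$\langle u_i,u\rangle\le1-c_dk^{-2/(d-1)}\qquad\text{for all }i. \tag{8}$$

After rescaling $x$ and $f$, each example satisfies assumption 1 with the given $R$.

**THEOREM 2.** *Let $n\ge2$. In each of the following problems $X$ is a polytope.*

1. *There are a problem and a rule for which $E\,e_s\ge cs^{-\theta(n)}$ for all $s\ge2$.*
2. *For each $S$ there is a problem such that, under every rule, $e_s\ge cS^{-2/(n-1)}$ for all odd $s\le S$.*
3. *For $n\ge3$ and each $S\ge2$ there is a problem such that, under every rule and with probability 1,*
$$F_s(y)-f_s^u\ge cS^{-2/(n-2)}\qquad\text{for all }s\le S\text{ and }y\in Y^0\cup\{x^1,\dots,x^s\}.$$

PROOF

1\. Take $X=[-2,2]^n$, a fair coin $\omega\in\{0,1\}$, and

$$f(x,\omega)=\max\{0,|x|-1\}+\omega/2 .$$

Let all initial points be 0. Then $F_s(x)=\max\{0,|x|-1\}+\beta_s$, where $\beta_s=\frac12\bar b(s,\omega_1+\dots+\omega_s)$.

The cut at 0 of date $t$ is the constant $\beta_t$; call it the *floor*. A cut at a point outside the unit ball is a *wall* $\langle u,x\rangle-1+\beta_t$ with $|u|=1$; call $\beta_t$ its *height*. All walls are negative at 0. So the minimizers are exactly the points at which no wall exceeds the floor.

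Choose $x^1$ outside the unit ball. At step $s$ the rule acts in three stages.

(a) It chooses 0. Only the floor is active, and it is recomputed to $\beta_s$.

(b) While some wall has height above $\beta_s$, the rule takes a wall of greatest height $\beta$, with normal $u$, and chooses the point $(1+\beta_s-\beta)u$. This point is a minimizer, and only walls of height $\beta$ are active there. They are lowered to height $\beta_s$.

(c) Let $1+r_s$ be the largest norm of a minimizer after stage (b). The rule moves such a minimizer towards 0 until its norm is $1+r_s/2$. No wall is active there, so the step ends and $e_{s+1}=r_s/2$.

Heights never increase, and after stage (b) all of them are at most $\beta_s$. By (8), $r_s\ge cs^{-2/(n-1)}$. This proves the statement for $n\ge5$.

All walls except the last $k$ have height at most $\beta_{s-k}$. Applying (8) to the last $k$ walls gives

$$r_s\ge\min\{ck^{-2/(n-1)},\ \beta_s-\beta_{s-k}\}.$$

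For $n\le4$ take $k=\lceil s^{2(n-1)/(n+3)}\rceil=o(s)$. By (2) and the central limit theorem, $s(\beta_s-\beta_{s-k})/\sqrt k$ converges in law to $N(0,1/16)$. Both $k^{-2/(n-1)}$ and $\sqrt k/s$ are of order $s^{-4/(n+3)}$. Hence $E\,r_s\ge cs^{-4/(n+3)}$.

2\. Let $m$ be the least integer with $M=m^{n-1}\ge S+2$, and put $r=1/(m\sqrt n)$. List the grid $\{r,2r,\dots,mr\}^{n-1}$ as $q_1,\dots,q_M$ so that consecutive points are at distance $r$. Put

$$w_j=\tfrac12(q_j+q_{j+1}),\qquad v_j=(-1)^j\big(q_j,\ 4-|q_j|^2\big),\qquad X=\operatorname{conv}\{v_1,\dots,v_M\}.$$

For $j<M$ and $x=(y,h)\in\mathbb R^{n-1}\times\mathbb R$ define

$$\mu_j(x)=(-1)^j\big(h+2\langle w_j,y\rangle\big)-4-|w_j|^2+r^2/4 .$$

Then

$$\mu_j(v_i)=\begin{cases}r^2/4-|q_i-w_j|^2,& i-j\text{ even},\\ r^2/4+|q_i-w_j|^2-8-2|w_j|^2,& i-j\text{ odd}.\end{cases}$$

It follows that $\mu_j(v_j)=0$ and $-10\le\mu_j(v_i)\le-r^2$ for $i\ne j$. It also follows that $v_{j+1}$ is the unique minimizer of $\mu_j$ on $X$.

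Put $\varepsilon=r^2/8$ and $\eta_j=(\varepsilon/20)^j$, and define

$$W_j=\mu_j+\varepsilon,\qquad G_j=\eta_j(\mu_j+2\varepsilon),\qquad\Phi=\max_{j<M}\max\{W_j,G_j\}.$$

Take $f=1+\Phi$, independent of $\omega$, so that recomputing a cut does not change it. The added constant plays no part and is omitted below.

A point of $X$ with $\mu_j\ge-2\varepsilon$ gives weight at least $3/4$ to $v_j$ in any convex representation. These regions are therefore disjoint for different $j$. Hence the cut at $v_j$ is $W_j$, and the cut at a point with $-2\varepsilon<\mu_j\le-\varepsilon$ is $G_j$. Moreover $\Phi(v_j)=\varepsilon$ for $j<M$, while $\Phi(v_M)<0$.

Start from points with $\mu_1=-1.5\varepsilon$. Suppose that the stored cuts are $G_1,\dots,G_j$ and $W_2,\dots,W_j$, where $j\le M-2$. At $v_{j+1}$ we have $G_j\ge-10\eta_j$, and every other stored cut is at most $-120\eta_j$. Since $v_{j+1}$ is the unique minimizer of $G_j$, it must be the next point. The cut $W_{j+1}$ is added.

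The new minimum value lies in $[-\varepsilon/2,0)$. At every minimizer $W_{j+1}$ is active. Indeed, otherwise that point would minimize the previous maximum and so be $v_{j+1}$, where $W_{j+1}>0$. Thus $-1.5\varepsilon\le\mu_{j+1}<-\varepsilon$ at the next point, and $G_{j+1}$ is added.

By induction $x^{2j-1}=v_{j+1}$ for $j\le M-2$. At these steps $e_s\ge\varepsilon\ge cS^{-2/(n-1)}$.

3\. Let $\varepsilon=cS^{-2/(n-2)}\le1/2$, with $c$ small. Repeated use of (8) and a small perturbation give unit vectors $u_1,\dots,u_S$ in $\mathbb R^{n-1}$ with strictly increasing first coordinates such that

$$u_S=-u_1=(1,0,\dots,0),\qquad\langle u_i,u_j\rangle\le1-\varepsilon\quad(i\ne j).$$

Write $x=(y,h)$, and let $t$ denote the first coordinate of $y$. Put $y_j=(1+\varepsilon)u_j$, with first coordinate $t_j$.

The numbers $p_s=p_s^{s+1}=\max_{0\le k\le s}b(s,k)/(k+1)$ decrease strictly from $p_0=1$, because $b(s+1,k)<b(s,k)$ for $0\le k\le s$. Put $\kappa=\varepsilon/16$ and define

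$$h_S=0,\qquad h_j=h_{j+1}+\tfrac12\kappa(p_{j-1}+p_j)(t_{j+1}-t_j).$$

Then $0\le h_j\le4\kappa$. Let $X$ be the convex hull of $v_0=(0,1)$ and the points $v_j=(y_j,h_j)$. Comparing consecutive points shows that, for $0\le s<S$,

$$v_{s+1}\text{ is the unique minimizer of }h+\kappa p_s(2+t)\text{ on }X. \tag{9}$$

Take $\omega=(\chi,\zeta)\in\{0,1\}\times[0,\frac14]$, where $\chi=0$ with probability 1 and $\zeta$ has any distribution. Let

$$f(x,\omega)=\max\{h,|y|-1\}+\kappa\chi(2+t)+\zeta .$$

Then

$$F_s(x)=\max\{h,|y|-1\}+\kappa p_s(2+t)+\beta_s$$

with $\beta_s\in[0,\frac14]$. Let all initial points be $v_0$. The cut at $v_0$, again called the floor, replaces the maximum by $h$. The cut at $v_j$, a wall, replaces it by $\langle u_j,y\rangle-1$.

By (9), $x^1=v_1$. Suppose that $x^j=v_j$ for $j\le s<S$. The point $x^{s+1}$ minimizes the maximum of its active cuts, all of which have date $s$. The floor is one of them, since it is nonnegative on $X$ while all walls are negative at $\frac12(v_1+v_S)$. At $v_{s+1}$ the stored walls of date $s$ lie below the floor. So (9) forces $x^{s+1}=v_{s+1}$.

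Finally, $F_s(v_j)\ge\varepsilon+\beta_s$ for $0\le j\le S$. Evaluation at $\frac12(v_1+v_S)$ gives $f_s^u\le6\kappa+\beta_s$. The difference is at least $\varepsilon/2$. ∎

Statement 1 shows that the exponent $\theta(n)$ is exact. By statement 2, the worst case of $\mathcal E(S)$ is not $o(S^{-1/2})$ for $n\ge5$, whatever the rule.

The averaging in statement 1 of Theorem 1 cannot be dropped. In the first example a rule can stay at the origin for as long as it likes. It then makes its $j$-th excursion, with error at least $cj^{-2/(n-1)}$, at an arbitrarily late step.

## 5. A METHOD WHICH IS FAST IN EVERY FIXED DIMENSION

In the third example each recomputation tilts the floor slightly, and this sends the method to a new part of the sphere. The remedy is to leave the slopes of old cuts unchanged. The cuts are then no longer exact for the current function, so we need an estimate which tolerates inexact cuts and an arbitrary stock of older ones.

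The next lemma provides it. For a fixed function and exact cuts it concerns Kelley's method itself, and no priority is claimed for that special case. Helly's theorem is used as in the bound on the number of support constraints in [4].

**LEMMA 3.** *Let $\varphi$ be a function on $X$, let $\eta>0$, and let $m_0$ be a maximum of finitely many affine functions. For $j=1,\dots,N$ suppose that*

1. *$x_j$ is the lexicographically least minimizer of $m_{j-1}$ on $X$, and $\lambda_j=m_{j-1}(x_j)$;*
2. *$m_j=\max\{m_{j-1},\ell_j\}$, where $\ell_j$ is affine, $\ell_j\le\varphi$ on $X$ and $\ell_j(x_j)\ge\varphi(x_j)-\eta$;*
3. *$|x_j|$, $|\lambda_j|$ and the coefficients of $\ell_j$ are bounded by $D$.*

*If $N\ge C(n,D)\ln^{n+1}(2+1/\eta)$, then $\varphi(x_j)-\lambda_j\le2\eta$ for some $j$.*

PROOF. Suppose that $\varphi(x_j)-\lambda_j>2\eta$ for all $j$. Put

$$z_j=(\lambda_j,x_j),\qquad h_j(\lambda,x)=\ell_j(x)-\lambda,\qquad\nu_j=h_j(z_j).$$

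Then $\nu_j>\eta$, and $h_i(z_j)\le\varphi(x_j)-\lambda_j\le2\nu_j$ for all $i,j$.

Let $P=\{(\lambda,x):x\in X,\ \lambda\ge m_0(x)\}$. The point $z_k$ is the lexicographically least point of $P$ which satisfies $h_i\le0$ for all $i<k$. Hence the points $z_k$ increase strictly in this order.

Put $v_j=(z_j,1)/\nu_j\in\mathbb R^{n+2}$, and regard each $h_i$ as a linear form on that space. Then

$$h_i(v_i)=1,\qquad h_i(v_j)\le0\ \ (j>i),\qquad h_i(v_j)\le2\ \ (\text{all }j). \tag{10}$$

With $A=2(n+2)$ define

$$J(a)=\{i\ge a:\ |h_i(v_j)|\le A\text{ for }a\le j\le i\}.$$

We show that these sets are small, and that every index can be reached by at most $n+1$ choices from them.

*The sets $J(a)$ are small.* Let $B_i$ be the convex hull of $\pm v_a,\dots,\pm v_i$ and of a ball about 0. The radius of the ball depends only on $n,D$ and is chosen so that every $|h_j|\le1$ on it. The bodies $B_i$ increase, and $|v_j|\le C/\eta$. So the indices $i\ge a$ split into at most $C\ln(2+1/\eta)$ intervals, on each of which the volume of $B_i$ at most doubles.

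Fix one such interval. Let $B$ be its last body and $B_i$ any of its bodies. If $v\in B$ has norm $t>0$ with respect to $B_i$, the sets $\frac12B_i+jv/t$, for integers $0\le j\le t/2$, lie in $B$ and have disjoint interiors. Comparing volumes gives $t\le2^{n+4}$.

For $i\in J(a)$ it follows that $|h_i|\le2^{n+4}A$ on $B$. By (10), $h_i(v_i-v_k)\ge1$ for $k>i$. The vectors $v_i$ of this interval with $i\in J(a)$ thus lie in $B$ and are at least $(2^{n+4}A)^{-1}$ apart in its norm. Their number is bounded in terms of $n$. Therefore

$$|J(a)|\le M:=C(n,D)\ln(2+1/\eta)\qquad\text{for every }a. \tag{11}$$

*Every index is reached quickly.* Fix $k\ge2$. The convex set $\{z\in P:z<z_k\}$ and the half-spaces $\{h_i\le0\}$, $i<k$, have no common point in $\mathbb R^{n+1}$. All these half-spaces contain $z_k$. By Helly's theorem there is a set $I_k\subset\{1,\dots,k-1\}$ with $|I_k|\le n+1$ such that each $z\in P$ with $z<z_k$ has $h_i(z)>0$ for some $i\in I_k$.

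Let $a<k$, and let $w$ be the centroid of $Q=\operatorname{conv}\{v_a,\dots,v_{k-1}\}$ in its affine hull. It is a positive multiple of $(z,1)$, where $z$ is a convex combination of $z_a,\dots,z_{k-1}$. This point belongs to $P$, precedes $z_k$, and satisfies $h_i(z)\le0$ for $i<a$. So $h_i(w)>0$ for some $i\in I_k$ with $i\ge a$.

By Minkowski's theorem on the centroid, $w-(v-w)/(n+2)\in Q$ for every $v\in Q$. Since $h_i\le2$ on $Q$, we obtain

$$h_i(v)\ge(n+3)h_i(w)-2(n+2)>-A\qquad(v\in Q).$$

Thus $i\in I_k\cap J(a)$.

Start with $a=1$ and repeat with $a=i+1$ as long as $a<k$. This gives indices $i_1<\dots<i_r=k-1$ in $I_k$ with $i_1\in J(1)$ and $i_{t+1}\in J(i_t+1)$. In particular $r\le n+1$. The sequence determines $k$, so (11) gives $N\le1+M+\dots+M^{n+1}$. This contradicts the assumption on $N$ when its constant is large enough. ∎

The modified method starts as before, with a record point $\hat x^0=x^1$. Its step $s$ is as follows.

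1. Observe $\omega_s$. Subtract $\delta_{s-1}$ from every stored cut, and then store $\ell_{s,x^s}$.
2. Let $\lambda^s$ be the minimum over $X$ of the maximum of the stored cuts. Let $x^{s+1}$ be the lexicographically least minimizer.
3. Let $\hat x^s$ be whichever of $\hat x^{s-1}$ and $x^s$ has the smaller value of $F_s$.

The numbers $\delta_s$ do not depend on the observations. Each step evaluates $F_s$ at two points.

**THEOREM 3.** *Suppose that assumption 1 holds. Then for every sequence of observations and every $s\ge2$*

$$\lambda^s\le f_s^u\le F_s(\hat x^s)\le\lambda^s+C\,\frac{\ln^{n+1}s}{s}.$$

PROOF. By statement 2 of Lemma 1, all cuts stored at step $s$ lie below $F_s$ on $X$. This gives the first inequality, and the second is obvious. The newest cut shows that $\lambda^s\ge-2R^2$. So it suffices to prove the last inequality for large $s$.

Take $N=\lceil C_1\ln^{n+1}(2+s)\rceil\le s/2$, and put

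$$\sigma=\sum_{t=s-N}^{s-1}\delta_t\le\frac{CN}s,\qquad\eta=2\sigma+\frac1s .$$

Consider all cuts at the heights which they have at step $s$. At every step all stored cuts are lowered by the same amount. Hence, for $s-N<j\le s$, the point $x^j$ is still the lexicographically least minimizer of the maximum of the cuts made before step $j$. The cut made at step $j$ has value at least

$$F_j(x^j)-\sigma\ge F_s(x^j)-\eta$$

at $x^j$.

Apply Lemma 3 to these $N$ steps, with $\varphi=F_s$ and with $m_0$ formed by the older cuts. The bound $D$ depends only on $n,R,\alpha$, and $1/\eta\le s$. So the lemma applies if $C_1$ is large enough. It gives an index $j$ with $F_s(x^j)\le\lambda^s+2\eta$.

From step $t$ to step $t+1$ the record value increases by at most $\delta_t$. Therefore

$$F_s(\hat x^s)\le F_j(x^j)+\sigma\le F_s(x^j)+2\sigma\le\lambda^s+3\eta .\qquad∎$$

The estimate is deterministic and is $o(s^{-1/2})$. Any limit law for $f_s^u$ on the scale $s^{-1/2}$ thus holds also for the computed bound $F_s(\hat x^s)$.

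The constant does not depend on the number of faces of $X$. On the third problem of Theorem 2, lowering the cuts gives error $O(S^{-1}\ln^{n+1}S)$ at step $S$, while recomputing them leaves error at least $cS^{-2/(n-2)}$.

## 6. STOCHASTIC DECOMPOSITION

A cut of $F_s$ requires $f$ to be evaluated at all past observations. Higle and Sen avoid this for two-stage linear programs with fixed complete recourse. There

$$f(x,\omega)=\max_{\pi\in V}g_\pi(x,\omega),$$

where $V$ is the finite set of dual vertices and each $g_\pi$ is affine in $x$. We use the form of their method in which old cuts are multiplied by $(s-1)/s$ [8]. We include the first-stage cost in $g_\pi$, so that it is scaled together with the cut, and we break ties lexicographically. The proof needs both conventions.

Start with $V_0=\emptyset$ and any $x^1\in X$. Step $s$ is as follows.

1. Observe $\omega_s$. Solve one recourse problem to find a vertex which attains $f(x^s,\omega_s)$. Add it to $V_{s-1}$ to obtain $V_s$.
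2. For each $j\le s$ choose $\pi_j\in V_s$ to maximize $g_\pi(x^s,\omega_j)$ over $V_s$. Store $\Gamma_s=\sum_{j\le s}g_{\pi_j}(\cdot,\omega_j)$.
3. Let $\lambda^s$ and $x^{s+1}$ be the minimum and the lexicographically least minimizer of $s^{-1}\max_{t\le s}\Gamma_t$ on $X$.

Write $\hat F_s=s^{-1}\sum_{j\le s}f(\cdot,\omega_j)$ for the sample average.

**THEOREM 4.** *Suppose that assumptions 1 and 2 hold, and that the coefficients of all $g_\pi$ are measurable and bounded by $R$. Then $\lambda^s\le\min_X\hat F_s$, and for $S\ge2$*

$$\frac1S\sum_{s=1}^SE\Big[\min_{j\le s}\hat F_s(x^j)-\lambda^s\Big]\le C\,\frac{\ln^{n+2}S}S,$$

*where $C$ depends only on $n$, $R$ and $|V|$.*

PROOF. Since $f\ge0$, we have $\Gamma_t\le s\hat F_s$ on $X$ for $t\le s$. This proves the first assertion.

For $U\subset V$ let $A(x,U)$ be the set of $\omega$ for which no vertex of $U$ attains $f(x,\omega)$. Put $q_j=H(A(x^j,V_{j-1}))$. The pair $(x^j,V_{j-1})$ is independent of $\omega_j$. A new vertex is found whenever $\omega_j\in A(x^j,V_{j-1})$. Hence

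$$\sum_{j\ge1}E\,q_j\le|V| . \tag{12}$$

Membership of $k$ given points in $A(x,U)$ is determined by $U$ and by the signs of $k|V|^2$ affine functions of $x$. So the number $\mathcal N(k)$ of possible patterns is at most $Ck^n$.

We use the relative deviation inequality of Vapnik and Chervonenkis [2, Theorem 5.1]. It implies that, with probability at least $1-4e^{-u}$, all sets $A$ of this class satisfy

$$\#\{t\le j:\ \omega_t\in A\}\le2jH(A)+4\ln\mathcal N(2j)+4u .$$

A union bound over $j\le S$ gives a random variable $Z\ge0$ with $EZ\le C\ln S$ and the following property. For every $j\le S$, at most $2jq_j+Z$ terms of $\Gamma_j$ are inexact at $x^j$. Each such term has bounded error.

Take $N=\lceil C_1\ln^{n+1}(2+S)\rceil$ and $N<s\le S$. For $s-N<j\le s$ the cuts $\Gamma_j/s$ satisfy the conditions of Lemma 3 with $\varphi=\hat F_s$ and

$$\eta=C\Big(\frac{N+Z}s+\sum_{j=s-N+1}^sq_j\Big)\ge\frac1s .$$

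The expression in square brackets in the theorem is therefore at most $2\eta$. For $s\le N$ it is at most $C$. Summing over $s$ and using (12), we bound its total expectation by

$$CN+C(N+\ln S)\ln S+CN|V|\le C\ln^{n+2}S .\qquad∎$$

Three questions remain open. For $n\le4$ we have proved the exponent $4/(n+3)$ to be exact only for an unfavourable rule, and a good rule may do better. For the best point found by the original method, the case $n=5$ is not decided here. Finally, Theorem 4 does not cover the usual implementation which keeps the first-stage cost outside the scaled cuts, because the slopes of the stored model then change from step to step.
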